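\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{The Worst-Case Convergence Rate of AdaGrad on Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGrad is the prototype of the coordinate-wise adaptive methods used in machine learning, and least squares is the simplest problem to which it is applied. Known guarantees give a rate of $1/T$, but they either assume a bound on the iterates or have a constant exponential in the dimension $d$. We determine what rate is possible without either drawback. Let $\kappa=\eta L/b$, where $\eta$ is the step size, $L$ the smoothness constant, and $b$ the initial value of the denominators. We construct least-squares problems, of dimension logarithmic in $T$, on which the error decays no faster than $T^{-(4\pi^2+o(1))/\log^2\kappa}$, where $o(1)\to0$ as $\kappa\to\infty$. We then prove an upper bound for every least-squares problem, with a prefactor polynomial in $d$, whose exponent has the same form and the same constant $4\pi^2$ when $d=\kappa^{o(1)}$. Consequently the worst-case iteration complexity is quasi-polynomial in $d$, $\kappa$ and the inverse accuracy, and it is not polynomial.

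\textbf{keywords:} adaptive methods, least squares, iteration complexity, lower bounds
\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive gradient methods give every coordinate its own step size, computed from the gradients seen so far. The basic example is AdaGrad \citep{Duchi11,McMahan10}. Its classical analysis projects the iterates onto a bounded set, while implementations do not project. Without projection, it has been open whether AdaGrad minimizes a smooth convex function in polynomially many steps. To our knowledge this was open even for least squares.

We approach the question through an observation about robustness. On a least-squares problem of \citet{Wilson17}, \citet{Khoury19} showed that the solution found by adaptive methods becomes more fragile as the dimension grows. Normalization lets irrelevant features acquire large weights, and a very short vector aligned with those weights then has a large effect on the prediction. Khoury uses that vector as an attack at test time. We put it in the training set. A very short sample that is aligned with inflated weights has a large residual and a tiny gradient, so it takes a long time to fit. While it is being fit, further weights can be inflated for the benefit of a still shorter sample. We show that AdaGrad can be led along such a chain, and we find the smallest possible decrease of the loss per link.

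We prove the following results.
\begin{itemize}
\item There are least-squares problems on which the error of AdaGrad, with or without averaging, decays no faster than $T^{-(4\pi^2+o(1))/\log^2\kappa}$ (Theorem~\ref{thm:lower}). On these problems the iterates travel exponentially far from the minimizer (Corollary~\ref{cor:far}).
\item On every least-squares problem the error is $O((dW)^3\,T^{-(4\pi^2-o(1))/W^2})$, where $W=\log(4d\kappa\log\kappa)$ (Theorem~\ref{thm:upper}). No assumption is made on the iterates.
\item The two bounds determine the logarithm of the iteration complexity, with its leading constant, over a range of parameters (Corollary~\ref{cor:complexity}). For $\kappa=\epsilon^{-1/10}$ and a dimension polylogarithmic in $1/\epsilon$, the worst-case number of steps to reach error $\epsilon$ is $\exp(\Theta(\log^3(1/\epsilon)))$. Gradient descent needs $O(1/\epsilon)$.
\end{itemize}

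\section{Related Work}
\label{sec:related}

Rates for coordinate-wise AdaGrad on smooth convex functions are usually stated in terms of the diameter of a feasible set, or of the largest distance between an iterate and a minimizer \citep{Ene21,LiuPan25,Kovalev25}. \citet{Traore21} prove that the unconstrained iterates converge, using the variable metric quasi-Fej\'er property of \citet{Combettes13}, and ask what convergence bounds their approach can give. \citet{Besancon26} extend the convergence theorem to weaker smoothness assumptions.

The closest work is that of \citet{Liu23}, who seek explicit worst-case rates on $\R^d$. For the variant with one scalar step size they obtain $O(\log^2\kappa/T)$. For coordinate-wise AdaGrad they obtain a rate of $1/T$ whose constant contains the product of the growth factors of all $d$ denominators, roughly $\kappa^d$. This is the best bound we know of that assumes nothing about the iterates. For least squares, Theorem~\ref{thm:upper} reduces the resulting complexity from exponential to quasi-polynomial. Theorem~\ref{thm:lower} shows that no rate of the form $\operatorname{poly}(d,\kappa)\,T^{-c}$ with an absolute $c>0$ holds, for least squares or for any larger class.

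Known negative results for AdaGrad in convex optimization rely on changing losses \citep{Orabona18}, noise \citep{Ou26}, nonsmoothness \citep{Preo26}, or a composite term \citep{Bojovic26}. Our lower bound uses one fixed quadratic and exact gradients.

From \citet{Wilson17} and \citet{Khoury19} we take the mechanism described above and the use of repeated features tied to individual samples. We use two further known ideas. First, many small contractions can turn a vector through a right angle while barely shortening it, as in the divergent products of projections of \citet{Pasz12} and \citet{Kopecka14}. Second, the tangent weight in Lemma~\ref{lem:decay} comes from the classical proof of Wirtinger's inequality by a Riccati equation. The proofs below are self-contained.

\section{AdaGrad May Be Very Slow on Least Squares}
\label{sec:lower}

Let $X\in\R^{n\times d}$ and $\mathcal L(w)=\frac12\|Xw-y\|^2$. Norms are Euclidean or spectral, and logarithms are natural. AdaGrad starts at $w_0=0$ and iterates
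\begin{equation}
\label{eq:adagrad}
g_t=\nabla\mathcal L(w_t),\qquad
h_{t,j}=\Big(b^2+\sum_{s=0}^{t}g_{s,j}^2\Big)^{1/2},\qquad
w_{t+1,j}=w_{t,j}-\eta\,\frac{g_{t,j}}{h_{t,j}} .
\end{equation}
We consider problems with $\|X\|^2\le L$ that have a minimizer $w^*$ with $\|w^*\|\le\eta$. Rescaling $w$ and $\mathcal L$ reduces these to \emph{normalized} problems, for which
\[
\eta=1,\qquad \|X\|\le1,\qquad \|w^*\|\le1,\qquad b=1/\kappa .
\]
The error is $f(w)=\mathcal L(w)-\mathcal L(w^*)$, and $\bar w_t=\frac1t\sum_{s<t}w_s$ is the averaged iterate. Put $z_t=w_t-w^*$, $r_t=Xz_t$ and $H_t=\operatorname{diag}(h_{t,j})$. Then $f(w_t)=\frac12\|r_t\|^2$ and
\begin{equation}
\label{eq:kernel}
r_{t+1}=(I-K_t)r_t,\qquad K_t=XH_t^{-1}X^\top,\qquad K_{t+1}\preceq K_t .
\end{equation}
Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$, and $\Lambda=\log\kappa$. The positive constants $c,C$, and those implied by $O(\cdot)$, are absolute.

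\subsection{A Chain of Short Samples}
\label{sec:problem}

Fix an integer $m\ge1$ and set
\[
U=\tfrac12\Lambda-3\log\Lambda,\quad \omega=\frac{\pi}{2U},\quad
P=\Lambda^4e^U=\Lambda\sqrt\kappa,\quad \tau_k=\kappa^4P^k,\quad
\theta=\frac1{\lceil\Lambda^3\rceil},\quad J=\Big\lceil\frac{2U}\theta\Big\rceil\le\Lambda^4 .
\]
The problem has $m+1$ \emph{main} samples. Their residuals form a vector in $\R^{m+1}$, with standard basis $e_0,\dots,e_m$. For $0\le k<m$ define a rotating frame in the plane of $e_k$ and $e_{k+1}$:
\[
\nu_k(v)=\cos(\omega v)e_k+\sin(\omega v)e_{k+1},\qquad
a_k(v)=-\sin(\omega v)e_k+\cos(\omega v)e_{k+1}.
\]
The features come in pairs, and the pairs come in $m$ groups. Group $k$ consists of the pairs $j=(k,i)$ with $1\le i\le J$. Writing $v=i\theta$, we attach to such a pair the quantities
\[
a_j=a_k(v),\qquad \mu_j=\frac{(1+4\omega^2)\theta e^{-v}}{\tau_k},\qquad
\lambda_j=\sqrt{b\mu_j/2},\qquad T_j=\tau_k\big(e^{\min(v,U)}-1\big).
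\]
On the main samples, both columns of pair $j$ equal $\lambda_ja_j$. The pair also has one \emph{private} sample, in which its two features are $\frac12$ and $-\frac12$ and every other feature is zero. This defines $X$, with $d=2Jm$.

Let $z_{j,t}^\pm$ be the two coordinates of $z_t$ that belong to pair $j$. Define
\[
p_t=\sum_j\lambda_j(z^+_{j,t}+z^-_{j,t})a_j,\qquad
\gamma_{j,t}=\tfrac14(z^+_{j,t}-z^-_{j,t}),\qquad
\varphi_{j,t}=\lambda_j\langle a_j,p_t\rangle .
\]
Thus $p_t$ is the main part of $r_t$, and the two partial derivatives of pair $j$ are $\varphi_{j,t}\pm\gamma_{j,t}$. Let $z_0$ be the shortest vector for which
\begin{equation}
\label{eq:init}
p_0=\kappa^{-4}e_0,\qquad \gamma_{j,0}=(\kappa/2-1)^{-T_j}\quad\text{for all }j .
\end{equation}
Finally set $w^*=-z_0$ and $y=Xw^*$.

\subsection{The Path of the Residual}
\label{sec:path}

Each private sample acts as a timer. While the denominators of pair $j$ are close to $b$, the pair contributes $\mu_ja_ja_j^\top$ to the main block of $K_t$, and $|\gamma_{j,t}|$ grows by a factor close to $\kappa/2-1$ per step. Near time $T_j$ the two weights receive a step of almost unit size. Their denominators jump to constant order, and the contribution of the pair falls by a factor of order $\kappa$.

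Group $k$ therefore imitates the kernel
\begin{equation}
\label{eq:ideal}
B_k(t)=\frac{1+4\omega^2}{\tau_k}\int_{u}^\infty e^{-v}a_k(v)a_k(v)^\top dv,
\qquad u=u_k(t)=\log(1+t/\tau_k).
\end{equation}
The flow of this kernel has an explicit solution. We have $a_k(u+x)=\cos(\omega x)a_k(u)-\sin(\omega x)\nu_k(u)$, and
\[
\int_0^\infty e^{-x}\sin^2(\omega x)\,dx=\frac{2\omega^2}{1+4\omega^2},\qquad
\int_0^\infty e^{-x}\sin(\omega x)\cos(\omega x)\,dx=\frac{\omega}{1+4\omega^2}.
\]
Hence $B_k(t)\nu_k(u)=(2\omega^2\nu_k(u)-\omega a_k(u))/(\tau_k+t)$, and so
\begin{equation}
\label{eq:curve}
q_k(t)=e^{-2\omega^2u}\nu_k(u)\qquad\text{satisfies}\qquad q_k'=-B_kq_k .
\end{equation}
As $u$ runs from $0$ to $U$, this curve moves from $e_k$ to $e^{-\pi\omega}e_{k+1}$. Sample $k$ has been fit, but almost all of its residual has passed to sample $k+1$. Each link of the chain multiplies the time scale by about $\sqrt\kappa$, and multiplies the loss by about $e^{-2\pi^2/\Lambda}$.

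\subsection{The Lower Bound}
\label{sec:lowerresult}

Our first theorem says that the iteration \eqref{eq:adagrad} behaves as this idealization suggests. It is proved, together with its corollary, in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For every $\kappa\ge\kappa_0$ and $T\ge2$ there is a normalized least-squares problem with $d\le4\Lambda^3\log(\kappa T)$ on which, for all $1\le t\le T$,
\[
\min\{f(w_t),f(\bar w_t)\}\ \ge\ \frac{t^{-\beta}}{8\kappa^8},
\qquad\text{where}\qquad
\beta=\frac{4\pi^2}{\Lambda^2}\Big(1+\frac{C\log\Lambda}{\Lambda}\Big).
\]
\end{theorem}

For fixed $\kappa$ the dimension is $O(\log T)$. A prefactor polynomial in $d$ therefore cannot buy any exponent larger than $\beta$. The same problems show how much is hidden in the usual assumption of bounded iterates.

\begin{cor}
\label{cor:far}
For every $d\ge2\Lambda^4$ there is a normalized least-squares problem in $\R^d$ on which
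\[
\sup_t\|w_t-w^*\|\ge\kappa^{-3}\exp\big(d/(8\Lambda^3)\big).
\]
\end{cor}

This has a direct meaning for robustness. If each sample may be perturbed by a vector of length $\delta$, the worst-case loss of $w$ is at least $\frac12n\delta^2\|w\|^2$, with equality when $Xw=y$ \citep{Khoury19}. So an iterate with small training loss can have an adversarial loss exponentially larger than that of $w^*$.

\section{No Least-Squares Problem Is Much Slower}
\label{sec:upper}

One might try to slow AdaGrad further by turning the residual more gently, or by using more than two samples at a time. We now show that this cannot improve the leading constant in the exponent when $d=\kappa^{o(1)}$.

\subsection{The Cost of Turning}

Here is the reason, stated informally. Suppose that the denominators stay between $b$ and $be^W$, and expand the residual in eigenvectors of $XX^\top$. At time $t$, components with large eigenvalues have been removed, and components with small eigenvalues have not yet been reached. The residual lies in a window of eigenvalues of logarithmic width about $W$, and the window moves at unit speed in $\log t$. To stay inside it, the residual must turn at an average speed of at least $\pi/W$. Because $K_t$ can only decrease, turning at speed $\omega$ makes the loss fall at relative rate $4\omega^2$.

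Appendix~\ref{app:upper} makes this precise. It also accounts for the steps with $\|K_t\|>2$, on which the loss may increase.

\begin{theorem}
\label{thm:upper}
Let $\kappa\ge\kappa_0$ and $W=\log(4d\kappa\log\kappa)$. On every normalized least-squares problem in $\R^d$, and for every $T\ge1$,
\[
\max\Big\{\min_{t<T}f(w_t),\ f(\bar w_T)\Big\}\ \le\ C(dW)^3\,T^{-\alpha},
\qquad\text{where}\qquad
\alpha=\frac{4\pi^2}{W^2}\big(1-O(W^{-1/2})\big).
\]
\end{theorem}

The bound does not depend on the number of samples or on the smallest nonzero singular value of $X$.

\subsection{The Iteration Complexity}

Let $N(\epsilon,\kappa,d)$ be the supremum, over normalized problems in $\R^d$, of the first $t$ with $f(w_t)\le\epsilon$.

\begin{cor}
\label{cor:complexity}
For $\kappa\ge\kappa_0$ and $\epsilon\le\frac12$ we have $\log N\le C\log^2(d\kappa)\log(d\Lambda/\epsilon)$. If $\kappa_0\le\kappa\le\epsilon^{-1/10}$ and $\Lambda^5\log(1/\epsilon)\le d\le\kappa$, then
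\[
\log N=\Theta\big(\log^2\kappa\,\log(1/\epsilon)\big).
\]
If in addition $\log d=o(\log\kappa)$ and $\log\kappa=o(\log(1/\epsilon))$, then
\[
\log N=\frac{1+o(1)}{4\pi^2}\,\log^2\kappa\,\log(1/\epsilon).
\]
\end{cor}

Indeed, Theorem~\ref{thm:upper} gives $N\le\lceil(C(dW)^3/\epsilon)^{1/\alpha}\rceil$. Theorem~\ref{thm:lower} with $T=\lfloor(\kappa^{-9}/\epsilon)^{1/\beta}\rfloor$ gives $N>T$. That problem has at most $\Lambda^5\log(1/\epsilon)$ features and can be padded with zero columns. The choice $\kappa=\epsilon^{-1/10}$, $d=\lceil\log^6(1/\epsilon)\rceil$ gives $N=\exp(\Theta(\log^3(1/\epsilon)))$ as $\epsilon\to0$.

\section{Conclusions}

The large weights that make adaptive solutions fragile can also make adaptive optimization slow. On least squares the worst-case complexity of AdaGrad is quasi-polynomial, and its convergence exponent is asymptotic to $4\pi^2/\log^2\kappa$ in the range of Corollary~\ref{cor:complexity}.

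\paragraph{Moderate Accuracy.}
The exponents in our two theorems match, but the prefactors do not. In particular the lower bound concerns accuracies below a fixed power of $1/\kappa$. The complexity when $b$ is much smaller than $\epsilon$ remains to be determined.

\paragraph{Finite Precision.}
Like the guarantees in Section~\ref{sec:related}, our results concern exact real arithmetic. The timers in \eqref{eq:init} are extremely small numbers, and rounding would destroy them. We do not claim that the slowdown occurs in floating point or on typical data. A natural next question is whether a small random perturbation of the labels makes the complexity polynomial.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use the problem of Section~\ref{sec:problem}. Terms written $o(1)$ tend to zero as $\kappa\to\infty$, uniformly in $m$, $k$ and $t$. Define
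\[
t_0=0,\qquad t_{k+1}=\lceil\tau_k(e^U-1)\rceil,\qquad x_k=\langle p_{t_k},e_k\rangle ,
\]
so that $x_0=\kappa^{-4}$. \emph{Phase $k$} consists of the steps $t_k\le t<t_{k+1}$. For $k\ge1$ the definitions give
\begin{equation}
\label{eq:times}
P^k\le\tfrac12\Lambda^{-4}\tau_k\le t_k\le\Lambda^{-4}\tau_k,\qquad
b\,t_{k+1}/\tau_{k-1}\le\Lambda^{-2}.
\end{equation}
Sums over the pairs of group $k$ satisfy
\begin{equation}
\label{eq:sums}
\sum_j\mu_j\le\frac2{\tau_k},\qquad
\sum_j\lambda_j^2\le\frac b{\tau_k},\qquad
\sum_j\mu_jT_j\le2\Lambda,\qquad
\sum_j\lambda_j^2a_ja_j^\top\succeq\frac{c\,b}{\Lambda^2\tau_k}\,\Pi_k ,
\end{equation}
where $\Pi_k$ projects onto the plane of $e_k,e_{k+1}$. For the last inequality, match each mesh point $v\in(0,1]$ with $v+1$, and use $a_k(v)a_k(v)^\top+a_k(v+1)a_k(v+1)^\top\succeq(1-\cos\omega)\Pi_k$.

The problem is normalized. The private rows are orthogonal and have squared length $\frac12$, so $\|X\|^2\le\frac12+2\sum_j\lambda_j^2\le1$. The two conditions in \eqref{eq:init} constrain the sums and the differences within pairs separately. By \eqref{eq:sums} for group $0$, and since $T_j\ge\theta\tau_k$ in group $k$,
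\[
\|z_0\|^2\le C\Lambda^2\kappa\tau_0x_0^2+8\sum_j\gamma_{j,0}^2\le1 .
\]

Let $h^\pm_{j,t}$ be the denominators of pair $j$, and put $M_{j,t}=1/h^+_{j,t}+1/h^-_{j,t}$ and $E_{j,t}=1/h^+_{j,t}-1/h^-_{j,t}$. Then \eqref{eq:adagrad} gives
\begin{align}
p_{t+1}&=p_t-\sum_j\lambda_j\big(M_{j,t}\varphi_{j,t}+E_{j,t}\gamma_{j,t}\big)a_j,\label{eq:p}\\
\gamma_{j,t+1}&=\big(1-\tfrac14M_{j,t}\big)\gamma_{j,t}-\tfrac14E_{j,t}\varphi_{j,t},\qquad
(h^\pm_{j,t})^2=b^2+\sum_{s\le t}(\varphi_{j,s}\pm\gamma_{j,s})^2 .\label{eq:gamma}
\end{align}
We first study one pair, treating $\varphi$ as an arbitrary small input and dropping the index $j$.

\begin{lemma}
\label{lem:timer}
Let $|\varphi_t|\le Y\le\kappa^{-3}$ for all $t$, and let $\sum_t\varphi_t^2\le\kappa^{-6}$. Let $\gamma_t$ follow \eqref{eq:gamma} from $\gamma_0=(\kappa/2-1)^{-T_*}$, where $T_*\ge\kappa$. There is an integer $\sigma=T_*(1+O(1/\kappa))$ such that, with $\sigma'=\sigma+3$:
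\begin{enumerate}
\item[(a)] $M_t=2\kappa(1-O(\kappa^{-2}))$ for $t<\sigma$;
\item[(b)] $\sum_{t<\sigma'}|E_t\gamma_t|\le32\kappa^3Y$ and $|\gamma_{\sigma'}|\le2$;
\item[(c)] $\frac13\le h_t^\pm\le\bar h$ and $|E_t|\le CY$ for $t\ge\sigma'$, where $\bar h$ is an absolute constant;
\item[(d)] $\sum_{\sigma'\le s<t}|\gamma_s|\le C+Y\sqrt t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(h_t^+)^2-(h_t^-)^2=4\sum_{s\le t}\varphi_s\gamma_s$, we always have
\begin{equation}
\label{eq:asym}
|E_t|\le\frac{2\sum_{s\le t}|\varphi_s\gamma_s|}{\min(h_t^+,h_t^-)^3}.
\end{equation}
Let $\sigma$ be the first time at which $|\gamma_t|\ge\kappa^{-2}$. Let $t<\sigma$, and suppose that $|\gamma_s|$ has at least doubled at every step up to $t$. Then $b^2\le(h^\pm_t)^2\le b^2(1+4\kappa^{-2})$, and \eqref{eq:asym} gives $|E_t\varphi_t|\le4\kappa^3Y^2|\gamma_t|\le4\kappa^{-3}|\gamma_t|$. Hence
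\[
|\gamma_{t+1}|=(\kappa/2-1)\big(1+O(\kappa^{-2})\big)|\gamma_t| .
\]
By induction this holds for all $t<\sigma$. It gives (a), $|\gamma_\sigma|\le b$, and $\sigma=T_*(1+O(\kappa^{-2}))+O(1)$.

From time $\sigma$ on, as long as $|\gamma_t|\le20b$, the same induction gives $|\varphi_t|\le|\gamma_t|/\kappa$, $h^\pm_t\le22b$ and $|\gamma_{t+1}|\ge\kappa|\gamma_t|/60$. So the first time $s$ with $|\gamma_s|>20b$ is at most $\sigma+2$. At that time $h^\pm_{s-1}\le b+\kappa^{-3}+O(|\gamma_s|/\kappa)\le|\gamma_s|/19$. The two coordinates therefore move by at least $0.99$, in opposite directions. Thus $|\gamma_{s+1}-\gamma_s|\ge0.495$, and
\[
h^\pm_{s+1}\ge(\gamma_s^2+\gamma_{s+1}^2)^{1/2}-\kappa^{-3}\ge0.35-\kappa^{-3}\ge\tfrac13 .
\]
No step changes $\gamma$ by more than $\frac12$. Hence $|\gamma_{\sigma'}|\le2$ and $\sum_{t\le\sigma'}|\gamma_t|\le4$, and (b) follows from \eqref{eq:asym}.

We prove $h^\pm_t\le\bar h$ and $|E_t|\le\bar EY$ by induction on $t\ge\sigma'$, with $\bar h=100$ and $\bar E=54(5+4\bar h)$. Assume these bounds at all times in $[\sigma',t)$. At those times $|1-M/4|\le\varrho:=1-1/(2\bar h)$. So for $\sigma'\le s\le t$,
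\[
|\gamma_s|\le2\varrho^{\,s-\sigma'}+\bar EY\sum_{\sigma'\le i<s}\varrho^{\,s-1-i}|\varphi_i| .
\]
The first sequence on the right has sum at most $4\bar h$ and sum of squares at most $8\bar h$. By Young's convolution inequality, the second has Euclidean norm at most $2\bar h\bar EY\kappa^{-3}\le Y$. Therefore $h^\pm_t\le5+\sqrt{8\bar h}\le\bar h$ and $\sum_{s\le t}|\varphi_s\gamma_s|\le(5+4\bar h)Y$. Now \eqref{eq:asym} gives $|E_t|\le\bar EY$. This proves (c). The same decomposition and the Cauchy--Schwarz inequality give (d).
\end{proof}

Set $Y_j=2\lambda_jx_0$, and call pair $j$ \emph{frozen} at times $t\ge\sigma'_j$. Define
\[
\Psi_t=\|p_t\|^2+\kappa\sum_{j\text{ frozen}}Y_j^2\gamma_{j,t}^2,\qquad
\Delta_t=\sum_j\varphi_{j,t}^2+\kappa\sum_{j\text{ frozen}}Y_j^2\gamma_{j,t}^2,\qquad
\xi_t=\sum_{j\text{ not frozen}}\lambda_j|E_{j,t}\gamma_{j,t}| .
\]

\begin{lemma}
\label{lem:energy}
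Lemma~\ref{lem:timer} applies to every pair, with $Y=Y_j$ and $T_*=T_j$. Moreover $\Psi_t\le2x_0^2$ for all $t$, and whenever $t_k\le t'\le t''$,
\begin{equation}
\label{eq:energy}
\Psi_{t''}+c\sum_{t'\le t<t''}\Delta_t\le\Psi_{t'}+C\kappa^{-2}4^{-k}x_0^2 .
\end{equation}
Finally,
\begin{equation}
\label{eq:transient}
\sum_{j\text{ in groups }\ge k-1}\ \sum_{t<\sigma'_j}\lambda_j|E_{j,t}\gamma_{j,t}|\le C\kappa^{-2}4^{-k}x_0 .
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $t$ that $\Psi_s\le2x_0^2$ for $s\le t$ and that $\sum_{s\le t}\sum_j\varphi_{j,s}^2\le\kappa^{-6}$. Both are clear for $t=0$. Assume them for $t$. Then $|\varphi_{j,s}|\le Y_j$ for $s\le t$. Replacing later inputs by zero, we may use Lemma~\ref{lem:timer} for all steps up to and including step $t$. Part (b) and \eqref{eq:sums} give \eqref{eq:transient} for these steps, because group $i$ contributes at most $64\kappa^3x_0\,b/\tau_i=64\kappa^{-2}P^{-i}x_0$.

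Let $\hat p$ be the right side of \eqref{eq:p} with the terms $E_{j,t}\gamma_{j,t}$ of unfrozen pairs deleted, so that $\|p_{t+1}-\hat p\|\le\xi_t$. Write $\hat p=p_t-\sum_j\lambda_j\chi_ja_j$. Since $\sum_j\lambda_j^2\le2\kappa^{-5}$ and $2/\bar h\le M_{j,t}\le2\kappa$,
\[
\|\hat p\|^2\le\|p_t\|^2-2\sum_j\varphi_{j,t}\chi_j+2\kappa^{-5}\sum_j\chi_j^2
\le\|p_t\|^2-\frac2{\bar h}\sum_j\varphi_{j,t}^2+C\sum_{j\text{ frozen}}Y_j^2\gamma_{j,t}^2 .
\]
In particular $\|\hat p\|^2\le\Psi_t\le2x_0^2$. For a frozen pair, \eqref{eq:gamma} and part (c) give $\gamma_{j,t+1}^2\le\varrho\gamma_{j,t}^2+CY_j^2\varphi_{j,t}^2$. Multiply this by $\kappa Y_j^2$ and add it to the last display. For large $\kappa$ we obtain
\[
\Psi_{t+1}\le\Psi_t-c\Delta_t+4x_0\xi_t+\xi_t^2+4\kappa\sum_{j:\ \sigma_j'=t+1}Y_j^2 .
\]
Pairs in groups up to $k-2$ are frozen by time $2t_{k-1}<t_k$. By \eqref{eq:transient} and \eqref{eq:sums}, the last three terms, summed over steps from $t_k$ on, total at most $C\kappa^{-2}4^{-k}x_0^2$. This proves \eqref{eq:energy} for $t''\le t+1$. Taking $k=0$ and $t'=0$ gives $\Psi_{t+1}\le2x_0^2$ and $\sum_{s\le t+1}\sum_j\varphi_{j,s}^2\le Cx_0^2\le\kappa^{-6}$, which completes the induction.
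\end{proof}

\begin{lemma}
\label{lem:track}
For $0\le k<m$ and $t_k\le t\le t_{k+1}$,
\[
\|\Pi_kp_t-x_kq_k(t)\|\le C\Lambda^{-2}x_k,\qquad \|p_t\|\le3x_k,\qquad
x_{k+1}=\big(e^{-\pi\omega}+O(\Lambda^{-2})\big)x_k .
\]
\end{lemma}

\begin{proof}
We use induction on $k$, with the hypothesis that $\Psi_{t_i}\le4x_i^2$ for $0\le i\le k$ and $x_i\ge0.9x_{i-1}$ for $1\le i\le k$. This holds for $k=0$. It implies $x_i\ge2^{-i}x_0$, so \eqref{eq:energy} gives $\|p_t\|\le3x_i$ for $t\ge t_i$. By \eqref{eq:times} the times $t_i$ grow by a factor of at least $P/2$, and hence
\begin{equation}
\label{eq:history}
\sum_{t<t_l}\|p_t\|\le C\,t_l\,x_k\qquad\text{for }l\in\{k-1,k,k+1\},\ l\ge0 .
\end{equation}

\emph{Later groups.} Let $l\in\{k,k+1\}$. No pair in a group $\ge l$ is frozen before $t_l$, since $\sigma_j\ge\theta\tau_l/2>t_l$. Also $\lambda_j|M_{j,t}\varphi_{j,t}|\le\mu_j\|p_t\|$ at all times. By \eqref{eq:sums}, \eqref{eq:transient} and \eqref{eq:history}, the terms of \eqref{eq:p} that come from these groups before time $t_l$ have total length at most
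\begin{equation}
\label{eq:later}
C(t_l/\tau_l)x_k+C\kappa^{-2}x_k\le C\Lambda^{-4}x_k .
\end{equation}
With $l=k$ this gives $\Pi_kp_{t_k}=x_kq_k(t_k)+O(\Lambda^{-4}x_k)$, since $u_k(t_k)\le\Lambda^{-4}$. With $l=k+1$ it bounds the effect of later groups during phase $k$. In particular it bounds the part of $p_t$ in coordinates beyond $k+1$.

\emph{Groups $k-1$ and $k$.} For a pair in one of these groups, Lemma~\ref{lem:timer} gives
\[
\sum_{t<t_{k+1}}\big|\lambda_j^2M_{j,t}-\mu_j\mathbf 1_{t<T_j}\big|\le C\mu_jT_j/\kappa+6\lambda_j^2t_{k+1}.
\]
By \eqref{eq:times} and \eqref{eq:sums}, the sum of these bounds over both groups is $O(\Lambda^{-2})$. For group $k-1$ the indicator vanishes throughout phase $k$.

The terms $\lambda_jE_{j,t}\gamma_{j,t}$ before freezing are bounded by \eqref{eq:transient}. After freezing, parts (c) and (d) bound their total up to time $t_{k+1}$ by $C\lambda_jY_j$, because $Y_j\sqrt{t_{k+1}}\le1$. The sum of these bounds over both groups is $O(\kappa^{-2}x_k)$.

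During phase $k$ we have $u_k(t)<U$, so the pair $j=(k,i)$ has $t<T_j$ exactly when $i\theta>u_k(t)$. The sum of $\mu_j\mathbf 1_{t<T_j}a_ja_j^\top$ over group $k$ is therefore a truncated Riemann sum for \eqref{eq:ideal}. Its error is at most $C\theta/(\tau_k+t)+Ce^{-2U}/\tau_k$. Over the phase these errors total $O(\theta U+e^{-U})=O(\Lambda^{-2})$.

\emph{The current plane.} Groups before $k-1$ do not act on $\Pi_kp_t$. The estimates above thus show that, during phase $k$,
\[
\Pi_kp_{t+1}=(I-B_k(t))\Pi_kp_t+\delta_t,\qquad\sum_t\|\delta_t\|\le C\Lambda^{-2}x_k .
\]
By \eqref{eq:curve} and $\|q_k''(t)\|\le C(\tau_k+t)^{-2}$, the sequence $x_kq_k(t)$ obeys the same recursion with total error $O(x_k/\tau_k)$. Since $0\preceq B_k(t)\preceq I$, the errors add without amplification. This proves the first claim of the lemma. At $t=t_{k+1}$ we have $q_k(t)=e^{-\pi\omega}e_{k+1}+O(1/\tau_k)$, which proves the third. In particular $x_{k+1}\ge0.9x_k$.

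\emph{Earlier coordinates.} It remains to prove $\Psi_{t_{k+1}}\le4x_{k+1}^2$. For $k\le1$ this follows from $\Psi\le2x_0^2$. Let $k\ge2$. By \eqref{eq:energy}, some $t$ in phase $k$ has $\Delta_t\le Cx_k^2/t_{k+1}$. The last inequality in \eqref{eq:sums}, applied to groups $0,\dots,k-2$, gives
\[
\sum_{i<k}\langle p_t,e_i\rangle^2\le C\Lambda^2\kappa\tau_{k-2}\Delta_t
\le\frac{C\Lambda^6\kappa}{P^3}x_k^2=o(x_k^2).
\]
The coordinates beyond $k+1$ contribute $o(x_k^2)$ to $\Psi_t$ by \eqref{eq:later}. The frozen pairs contribute at most $\Delta_t$, and the current plane contributes at most $(1+o(1))x_k^2$. Another use of \eqref{eq:energy} gives $\Psi_{t_{k+1}}\le2x_k^2\le4x_{k+1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=\lceil2\log T/\Lambda\rceil$. Then $t_m\ge P^m\ge T$ and $d=2Jm\le4\Lambda^3\log(\kappa T)$. Let $t\ge1$ satisfy $t_k\le t\le t_{k+1}$. Lemma~\ref{lem:track} gives $\|p_t\|\ge x_k/2$.

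The same bound holds for the average. Let $\nu=\nu_k(u_k(t))$, and consider $s<t$ with $s+1\ge t/\Lambda$. If $s$ is in phase $k$, then $u_k(t)-u_k(s)=O(\log\Lambda)$. Otherwise $s$ is in phase $k-1$, with $u_{k-1}(s)=U-O(\log\Lambda)$, and $u_k(t)\le\Lambda^{-3}$. Since $\omega\log\Lambda=o(1)$, Lemma~\ref{lem:track} gives $\langle p_s,\nu\rangle=(1+o(1))x_k$ in both cases. Fewer than $t/\Lambda$ indices $s<t$ remain. By \eqref{eq:history} and Lemma~\ref{lem:track}, their vectors $p_s$ have total length $O(tx_k/\Lambda)$. Hence $\|\frac1t\sum_{s<t}p_s\|\ge x_k/2$.

Both $f(w_t)$ and $f(\bar w_t)$ are therefore at least
\[
x_k^2/8\ \ge\ \tfrac18\kappa^{-8}\exp\big(-2k(\pi\omega+C\Lambda^{-2})\big).
\]
Finally, $k\le2\log t/\Lambda$ by \eqref{eq:times}, and $\pi\omega=\pi^2/(\Lambda-6\log\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:far}]
Take $m=\lfloor d/(2\Lambda^4)\rfloor$ and pad with zero columns. The last main sample has squared length at most $2b/\tau_{m-1}$. At time $t_m$ its residual is $x_m\ge2^{-m}\kappa^{-4}$. Thus $\|z_{t_m}\|^2\ge\frac12\kappa^{-3}4^{-m}P^{m-1}\ge\kappa^{m/2-4}$, and the claim follows.
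\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We begin with standard estimates for the denominators; compare \citet{Liu23}.

\begin{lemma}
\label{lem:apriori}
On a normalized problem, $bI\preceq H_t\preceq be^WI$ and $\|r_t\|^2\le4dW$ for all $t$. Also $\sum_t\|r_{t+1}-r_t\|^2\le2dW$.
\end{lemma}

\begin{proof}
Set $h_{-1,j}=b$. Then $g_{t,j}^2/h_{t,j}\ge h_{t,j}-h_{t-1,j}$ and $g_{t,j}^2/h_{t,j}^2\le2\log(h_{t,j}/h_{t-1,j})$. Since $\|X\|\le1$,
\[
f(w_{t+1})\le f(w_t)-\sum_j\frac{g_{t,j}^2}{h_{t,j}}+\frac12\sum_j\frac{g_{t,j}^2}{h_{t,j}^2}.
\]
Summing gives $f(w_{t+1})+\sum_j(h_{t,j}-b)\le\frac12+\sum_j\log(\kappa h_{t,j})$. As $\log h\le h/2$, it follows that $f(w_{t+1})+\frac12\sum_jh_{t,j}\le2d\Lambda$. This proves the first two claims. For the third, $\sum_t\|r_{t+1}-r_t\|^2\le\sum_{t,j}g_{t,j}^2/h_{t,j}^2\le2dW$.
\end{proof}

The next lemma is the heart of the proof. It concerns a continuous flow with an arbitrary nondecreasing preconditioner. In this subsection put
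\[
\ell=\sqrt W,\qquad\Omega=\frac{\pi}{W+8\log W+2\ell},\qquad\alpha=\frac{4\Omega^2}{1+6/\ell}.
\]
Note that $W$ is large, because $\kappa\ge\kappa_0$.

\begin{lemma}
\label{lem:decay}
Let $H(t)$ be nondecreasing and constant between consecutive integers, with $bI\preceq H(t)\preceq be^WI$. Let $K(t)=XH(t)^{-1}X^\top$ and $r'=-Kr$. Suppose that $r(0)=Xz$, where $\|Xz\|\le\rho$ and $b\|z\|^2\le\rho^2$. Then $\|r(t)\|\le2\rho\,t^{-\alpha/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
We work in the range of $X$. There $A=XX^\top/b$ is invertible and $e^{-W}A\preceq K\preceq A$. Let a dot denote $t\frac d{dt}$, and define
\[
F=\|r\|^2,\qquad D=r^\top Kr,\qquad G=F+2tD .
\]
Between jumps of $K$ we have $F'=-2D$ and $D'=-2\|r'\|^2$, so $\dot G=-4\|\dot r\|^2$. At a jump, $G$ cannot increase. In particular $G\le\rho^2$, which proves the lemma for $t\le1$.

On the window $[-4\log W,\ W+4\log W]$ let $\Phi(x)=-\Omega\tan(\Omega(x-W/2))$, and extend $\Phi$ continuously by constants. Then $|\Phi|\le\Omega\cot(\Omega\ell)\le1/\ell$. Moreover $\Phi'+\Phi^2=-\Omega^2$ inside the window, and $\Phi'+\Phi^2\le\ell^{-2}$ outside it. Evaluating $\Phi$ and $\Phi'$ at the symmetric matrix $\log(tA)$, set
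\[
V=G+F/\ell+4\langle r,\Phi r\rangle,\qquad\text{so that}\qquad|V-G|\le5G/\ell .
\]
The function $V$ has no upward jumps. For almost every $t$,
\[
\dot V=-4\|\dot r\|^2-\frac{2tD}\ell+8\langle\dot r,\Phi r\rangle+4\langle r,\Phi'r\rangle
\le-\frac{2tD}\ell+4\langle r,(\Phi'+\Phi^2)r\rangle .
\]
Let $F_-$ and $F_+$ be the squared lengths of the spectral components of $r$ on which $\log(tA)$ lies below and above the window. Then
\[
F_+\le W^{-4}\,tD,\qquad F_-\le W^{-4}\,t^{-1}\|A^{-1/2}r\|^2 .
\]
For large $W$ we conclude that
\begin{equation}
\label{eq:V}
\dot V\le-2tD/\ell-4\Omega^2F+F_++F_-\le-4\Omega^2G+F_- .
\end{equation}

Let $Z=t^\alpha V$, so that $Z(1)\le2\rho^2$. Suppose that $Z\le3\rho^2$ on $[1,t]$. Then $G(s)\le6\rho^2s^{-\alpha}$ on $(0,t]$. Since $K\preceq A$, we have $\|A^{-1/2}r'\|^2\le D$. Also $\|A^{-1/2}r(0)\|^2\le b\|z\|^2\le\rho^2$. Therefore
\[
\|A^{-1/2}r(t)\|\le\rho+\int_0^t\sqrt{G(s)/(2s)}\,ds\le8\rho\,t^{(1-\alpha)/2},
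\]
and $F_-\le64W^{-4}\rho^2t^{-\alpha}$. By \eqref{eq:V} and the choice of $\alpha$,
\[
\dot Z=t^\alpha(\alpha V+\dot V)\le-\frac\alpha\ell\,t^\alpha G+64W^{-4}\rho^2 .
\]
If $Z\ge2\rho^2$ then $t^\alpha G\ge\rho^2$, and the right side is negative because $\alpha/\ell$ has order $W^{-5/2}$. As $Z$ has no upward jumps, it never exceeds $2\rho^2$. Hence $F\le G\le2V\le4\rho^2t^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r(t)$ interpolate the residuals linearly, and put $H(t)=H_{\lfloor t\rfloor}$ and $v(t)=r(t)-r_{\lfloor t\rfloor}$. By \eqref{eq:kernel} and Lemma~\ref{lem:apriori},
\[
r'=-K(r-v),\qquad\int_0^\infty\|v\|^2\le dW .
\]
Let $S(t,s)$ be the solution operator of the equation $r'=-Kr$. It is a contraction.

Divide time into \emph{epochs} on which $\lfloor\log_2\det(H(t)/b)\rfloor$ is constant. By Lemma~\ref{lem:apriori} there are at most $2dW$ epochs. On an epoch that starts at the integer time $a$, define $\zeta$ by
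\[
\zeta(a)=0,\qquad\zeta'=-H^{-1}X^\top(X\zeta-v).
\]
Then, up to and including the right endpoint of the epoch,
\begin{equation}
\label{eq:split}
r(t)=S(t,a)r(a)+X\zeta(t).
\end{equation}
Let $R(t)=\det H(t)/\det H(a)\in[1,2)$ and $\Gamma=\zeta^\top H\zeta/R$. At a jump, no entry of $H$ grows by a larger factor than the determinant does, so $\Gamma$ does not increase. Between jumps,
\[
\Gamma'=\frac{-2\|X\zeta\|^2+2\langle X\zeta,v\rangle}{R}\le-\frac12\|X\zeta\|^2+\|v\|^2 .
\]
It follows that
\begin{equation}
\label{eq:zeta}
b\|\zeta(t)\|^2+\int_a^t\|X\zeta\|^2\le2\int_a^t\|v\|^2 .
\end{equation}

Set $\rho=4\sqrt{dW}$. By \eqref{eq:split} and Lemma~\ref{lem:apriori}, $\|X\zeta\|\le\rho$. By \eqref{eq:zeta}, $b\|\zeta\|^2\le\rho^2$. So the terminal value of $\zeta$ in each epoch satisfies the hypotheses on $z$ in Lemma~\ref{lem:decay}, and so does $z_0$. Iterating \eqref{eq:split} and applying that lemma to each term gives, for almost every $t$,
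\[
\|r_{\lfloor t\rfloor}\|\le\sum_{a<t}2\rho\,(t-a)^{-\alpha/2}+\|X\zeta(t)\|+\|v(t)\|,
\]
where $a$ runs over the starting times of epochs and $\zeta$ belongs to the epoch containing $t$. Summing \eqref{eq:zeta} over epochs shows that $\int_0^\infty\|X\zeta\|^2\le2dW$. Integrating the last display over $[0,T]$ and using the Cauchy--Schwarz inequality, we obtain
\[
\frac1T\sum_{t<T}\|r_t\|\le2dW\cdot4\rho\,T^{-\alpha/2}+3\sqrt{dW/T}\le35(dW)^{3/2}\,T^{-\alpha/2}.
\]
Both $\min_{t<T}\|r_t\|$ and $\|X(\bar w_T-w^*)\|$ are at most the left side. Squaring completes the proof.
\end{proof}

\end{document}
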